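\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\aux}{\hat{\Sigma}}
\newcommand{\auxS}{\hat{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Iterated Elimination of Dominated Mixed Strategies\\ under Upper Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echenique and Friedenberg showed that, in compact and continuous games, if iterated elimination of strictly dominated pure strategies stops at a finite round $M$, then iterated elimination of mixed strategies stops at a round $N\in\{M,M+1\}$. This note proves the same bound for games with compact metric strategy sets and bounded Borel payoffs that are upper semicontinuous in a player's own strategy. No continuity in the opponents' strategies is needed, and $M$ may be transfinite. The pairs $(M,N)$ that occur in this class are exactly those with $N\in\{M,M+1\}$ and $N\le\omega_1$. If either compactness or upper semicontinuity is dropped, every pair of countable ordinals with $M\ge2$ and $N\ge1$ occurs.
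\end{abstract}

\section{Introduction}

Iterated strict dominance is among the least demanding ways to solve a game, and it is closely tied to rationalizability \citep{bernheim,pearce}. It can be applied to pure strategies or, when players deliberately randomize, to mixed strategies. The two procedures differ, since a mixture of undominated strategies can be dominated. \citet{ef} show that they nevertheless finish at almost the same time. If the game is compact and continuous, and the pure procedure terminates at a finite round $M$, then the mixed procedure terminates at $M$ or $M+1$.

Many familiar games are not continuous. Examples include Cournot competition with an avoidable fixed cost, contribution games with a provision threshold, and the Nash demand game. In each of these, a player's payoff is upper semicontinuous in her own strategy. Together with compactness, this is a standard hypothesis in the study of iterated dominance in infinite games. (See, e.g., \citealp{ds}, \citealp{cll}, and \citealp{crescenzi}.) Elimination in infinite games may also continue through transfinitely many rounds \citep{lipman,arieli}.

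This leads to two questions. Does the one-round bound depend on continuity? And does it survive the passage through limit rounds?

We prove the bound for every game with compact metric strategy sets and bounded Borel payoffs that are upper semicontinuous in own strategies. If the pure procedure terminates at an ordinal $M$, finite or not, then the mixed procedure terminates at $N\in\{M,M+1\}$. Moreover, $N$ is at most the first uncountable ordinal $\omega_1$, and there is no other restriction on $(M,N)$. (See Theorem~\ref{thm:main}.) Neither compactness nor upper semicontinuity can be omitted. Without one of them, $(M,N)$ can be any pair of countable ordinals with $M\ge2$ and $N\ge1$. (See Theorem~\ref{thm:failure}.) In particular, ``upper'' cannot be replaced by ``lower.''

The main step is to show that a mixed strategy is dominated whenever it gives positive probability to the set of dominated pure strategies. Echenique and Friedenberg do this by choosing a dominator for each such pure strategy and averaging, and we do the same. The difficulty is to make the choice measurable. Under continuity, the surviving sets are closed, every dominator wins by a margin bounded away from zero, and one can select a dominator that maximizes the margin. Without continuity, the surviving sets need not be closed and the margin can vanish. We use a Baire category argument to recover a positive margin locally, and an exhaustion argument to assemble countably many local improvements into one dominator. The same local margins show that the surviving sets are analytic, which allows the argument to be repeated at the next round.

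Earlier work on this class of games addresses different comparisons. \citet{ds} study the order of elimination, and \citet{patriche} considers versions of their results with mixed dominators. \citet{cll} and \citet{crescenzi} ask whether it matters that dominators be drawn from the surviving strategies. From this literature we take the observation that a dominated strategy has an undominated dominator. \citet{arieli} and \citet{zoble} apply descriptive set theory to elimination procedures that are defined through beliefs. Zoble shows that, with semicontinuous payoffs, iterated strict dominance can differ from his belief-based version of it. Our argument works with dominance directly, and it uses only the usual axioms of set theory.

\section{Setup and definitions}

For a Polish space $\Omega$, let $\Delta(\Omega)$ be the space of Borel probability measures with the weak topology. It is compact and metrizable when $\Omega$ is. The point mass at $x$ is $\delta_x$. For an arbitrary $E\subseteq\Omega$, let $\Delta(E)$ consist of the measures that give probability one to some Borel subset of $E$. The section of $A\subseteq X\times\Omega$ at $x\in X$ is $A_x$.

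A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of a Polish space. Borel sets are analytic. Analytic sets are closed under countable unions, intersections and products, and under Borel images and preimages. They are measurable for the completion of every Borel probability measure \citep[Sections 14.A and 21.D]{kechris}. We identify a measure with its completion.

\paragraph{Game} A game $G=(S_i,u_i: i\in I)$ has at least two and at most countably many players. Each $S_i$ is a non-empty Polish space, and each $u_i:S_i\times S_{-i}\to\mathbb{R}$ is \emph{bounded and Borel}. As usual, the subscript $-i$ indicates a product over $j\ne i$, and a missing subscript indicates a product over all players. The game is \textbf{compact} if each $S_i$ is compact. It is \textbf{own-usc} if $u_i(\cdot,s_{-i})$ is upper semicontinuous for each $i$ and each $s_{-i}$.

Payoffs extend to mixed strategies by integrating against the product measure. The map $(\sigma_i,s_{-i})\mapsto u_i(\sigma_i,s_{-i})$ is Borel \citep[Theorem 17.25]{kechris}. In an own-usc game it is upper semicontinuous in $\sigma_i$ \citep[Theorem 15.5]{ab}.

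\paragraph{Iterated Elimination of Dominated Strategies} The procedures are those of \citet{ef}, continued through the ordinals. For $Y\subseteq S_{-i}$, say that $\rho_i$ \textbf{beats} $\sigma_i$ \textbf{on} $Y$ if $u_i(\rho_i,y)>u_i(\sigma_i,y)$ for every $y\in Y$.

\begin{definition}
Let $X_j\subseteq S_j$ for each $j$. A strategy $s_i\in X_i$ is \textbf{dominated} given $X_i\times X_{-i}$ if some member of $\Delta(X_i)$ beats $\delta_{s_i}$ on $X_{-i}$.
\end{definition}

\begin{definition}
Let $\Xi_j\subseteq\Delta(S_j)$ for each $j$. A strategy $\sigma_i\in\Xi_i$ is \textbf{dominated} given $\Xi_i\times\Xi_{-i}$ if some $\rho_i\in\Xi_i$ satisfies $u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i})$ for every $\sigma_{-i}\in\Xi_{-i}$.
\end{definition}

The \textbf{pure procedure} starts from $S_i^0=S_i$. It obtains $S_i^{\alpha+1}$ by deleting from $S_i^\alpha$ every strategy that is dominated given $S_i^\alpha\times S_{-i}^\alpha$. The \textbf{mixed procedure} starts from $\Sigma_i^0=\Delta(S_i)$. It obtains $\Sigma_i^{\alpha+1}$ by deleting from $\Sigma_i^\alpha$ every strategy that is dominated given $\Sigma_i^\alpha\times\Sigma_{-i}^\alpha$. Both take intersections at limit ordinals. We do not assume that these sets stay non-empty. If the opponents' set is empty, the inequalities above hold vacuously.

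\paragraph{Termination} Let $M$ be the least ordinal with $S^{M+1}=S^M$, and let $N$ be the least ordinal with $\Sigma^{N+1}=\Sigma^N$. Then $S^\alpha=S^M$ for $\alpha\ge M$ and $\Sigma^\alpha=\Sigma^N$ for $\alpha\ge N$. We say that the procedures \textbf{terminate at} $M$ and $N$, respectively.

\section{\label{sec:example}Motivating example}

Fix a countable ordinal $\gamma$. The reader may keep in mind $\gamma=\omega$, the first infinite ordinal. The ordinal interval $[0,\gamma]$ is compact and metrizable in the order topology. For $a,b\in[0,\gamma]$, let $w(a,b)=1$ if $a>b$ or $a=\gamma$, and let $w(a,b)=0$ otherwise.

Player 1 chooses a number $a\in[0,\gamma]$ and a guess $d\in\{L,R,O\}$. Player 2 chooses a number $b\in[0,\gamma]$ and a side $c\in\{L,R\}$. The payoffs are
\[
u_1=w(a,b)+\one[b=\gamma]\,v(d,c)\qquad\text{and}\qquad u_2=w(b,a),
\]
where $v$ is the following side bet, adapted from the example in \citet{ef}:
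\[
\begin{array}{c|cc}
 v & L & R\\\hline
 L & 3 & 0\\
 R & 0 & 3\\
 O & 2 & 2
\end{array}
\]
Each set $\{a:w(a,b)=1\}$ is closed, so the game is compact and own-usc.

For $\alpha\le\gamma$, the set $S_i^\alpha$ consists of the strategies whose number is at least $\alpha$, and $\Sigma_i^\alpha=\Delta(S_i^\alpha)$. Indeed, suppose this holds at some $\alpha<\gamma$. Replacing the number $\alpha$ by $\gamma$ raises a player's payoff by one against every surviving strategy. So any strategy that names $\alpha$ with positive probability is dominated. Any other surviving strategy earns $1$ against an opponent who names $\alpha$, and no strategy earns more against that opponent. This gives the claim at $\alpha+1$. At limit ordinals it follows from countable additivity.

At round $\gamma$, both players name $\gamma$ and only the side bet matters. Player 2 is indifferent. Every mixture of $L$ and $O$ is a best response to the belief $(\frac23,\frac13)$, and every mixture of $R$ and $O$ is a best response to $(\frac13,\frac23)$. None of these strategies is ever deleted, so $M=\gamma$. But a strategy that uses both $L$ and $R$ is now dominated, because moving probability $\varepsilon$ from each of them to $O$ gains $\varepsilon$. Hence $N=\gamma+1$. If $v$ is replaced by zero, then $M=N=\gamma$.

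In compact and continuous games, neither procedure goes beyond round $\omega$ \citep[Lemma 3]{ef}. Here, with $\gamma=\omega$, the mixed procedure keeps all mixtures of surviving pure strategies at every finite round, and then takes one more step after the limit.

A second, smaller example shows what is lost with continuity. A player has three strategies $x,y,z$, and her opponent chooses $n\in\{0,1,2,\ldots\}$. (Making $0$ the limit of the other points renders this set compact.) The payoffs to $(x,y,z)$ are $(0,0,1)$ if $n=0$ and $(0,\frac1n,-1)$ if $n\ge1$. On $\{1,2,\ldots\}$, the strategy $y$ beats $x$, but nothing does so by a margin bounded away from zero. On $\{0,1,2,\ldots\}$ nothing beats $x$, since this would require $\rho(y)/n>\rho(z)>0$ for all $n\ge1$. Yet $x$ is not a best response to any belief. So dominance can be detected neither by maximizing the margin nor by checking for best responses.

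\section{\label{sec:main}Main result}

The side-bet game shows that a lag of one round can arise after any countable number of rounds. The main theorem says that the lag is never larger.

\begin{theorem}\label{thm:main}
Let $G$ be a compact and own-usc game with bounded Borel payoffs. If the pure procedure terminates at the ordinal $M$ and the mixed procedure terminates at the ordinal $N$, then
\[
N\in\{M,M+1\}\qquad\text{and}\qquad N\le\omega_1 .
\]
Conversely, every pair of ordinals satisfying these two conditions arises from a two-player game of this kind.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{ef} is the case of finitely many players, continuous payoffs and finite $M$.
\end{remark}

For the rest of this section and in the Appendix, $G$ is compact and own-usc.

\subsection{An auxiliary elimination procedure}

We compare both procedures with a third. Like the grandfather dominance of \citet{ef}, it tests mixed strategies against pure strategies of the opponents. As in \citet{cll}, it puts no restriction on the dominator.

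\begin{definition}
For $Y\subseteq S_{-i}$, let $U_i(Y)$ be the set of $\sigma_i\in\Delta(S_i)$ that no member of $\Delta(S_i)$ beats on $Y$. Let $U_i^\circ(Y)=\{s_i:\delta_{s_i}\in U_i(Y)\}$.
\end{definition}

Note that $U_i(\emptyset)=\emptyset$ and that $U_i(Y)\subseteq U_i(Y')$ whenever $Y\subseteq Y'$. Define
\[
\aux_i^0=\Delta(S_i),\qquad \auxS_i^\alpha=\{s_i:\delta_{s_i}\in\aux_i^\alpha\},\qquad \aux_i^{\alpha+1}=U_i(\auxS_{-i}^\alpha),
\]
and $\aux_i^\lambda=\bigcap_{\alpha<\lambda}\aux_i^\alpha$ for limit $\lambda$. Since each $U_i$ is monotone, transfinite induction shows that these sets decrease with $\alpha$.

\begin{proposition}\label{pro:equiv}
For every ordinal $\alpha$ and every player $i$,
\begin{enumerate}
\item\label{p:mixed} $\Sigma_i^\alpha=\aux_i^\alpha$;
\item\label{p:pure} $S_i^\alpha=\auxS_i^\alpha$; and
\item\label{p:conc} $\aux_i^\alpha\subseteq\Delta(\auxS_i^\alpha)$.
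\end{enumerate}
\end{proposition}

Thus $\Sigma_i^{\alpha+1}=U_i(S_{-i}^\alpha)$. The mixed strategies that survive a round are determined by the opponents' pure strategies that survived the round before.

\subsection{Termination}

Besides Proposition~\ref{pro:equiv}, the theorem needs one fact about the auxiliary procedure. It is proved in the Appendix, without using the proposition.

\begin{lemma}\label{lem:omega1}
Each $\aux_i^\alpha$ is analytic, and $\aux_i^\alpha=\aux_i^{\omega_1}$ for all $\alpha\ge\omega_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:omega1} and part~\ref{p:mixed} of Proposition~\ref{pro:equiv} give $N\le\omega_1$. By parts~\ref{p:mixed} and~\ref{p:pure}, a pure profile belongs to $S^\alpha$ exactly when the corresponding profile of point masses belongs to $\Sigma^\alpha$. So $S^{N+1}=S^N$, and $M\le N$.

If $S^M$ is empty, then so is $\Sigma^M$ by part~\ref{p:conc}, and $N\le M$. Otherwise, $S^{M+1}=S^M$ implies $S_j^{M+1}=S_j^M$ for every $j$. Then, for every $i$,
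\[
\Sigma_i^{M+2}=U_i(S_{-i}^{M+1})=U_i(S_{-i}^{M})=\Sigma_i^{M+1},
\]
and $N\le M+1$.

For the converse, Section~\ref{sec:example} provides $(\gamma,\gamma)$ and $(\gamma,\gamma+1)$ for every countable $\gamma\ge0$. Only $(\omega_1,\omega_1)$ remains. Consider the symmetric two-player game whose strategy set is the one-point compactification of $2^{\mathbb{N}\times\mathbb{N}}\times\mathbb{N}$. A strategy is either the added point $*$ or a pair $(R,n)$, where $R$ is a binary relation on $\mathbb{N}$. The strategy $*$ always earns $1$. The strategy $(R,n)$ earns $1$ against each $(R,n')$ with $(n',n)\in R$, and it earns $0$ against everything else. Payoffs are Borel, and the strategies that earn $1$ against a given strategy form a closed set. So the game is compact and own-usc.

The pure procedure never deletes $*$. It deletes $(R,n)$ as soon as no $(R,n')$ with $(n',n)\in R$ remains, and not before. Suppose $R$ is a strict well-order of $\mathbb{N}$ in which the predecessors of $n$ have order type $\beta$. By induction, $(R,n)\in S_i^\alpha$ if and only if $\alpha\le\beta$. Since $\beta$ can be any countable ordinal, $M\ge\omega_1$. The first part of the theorem now gives $M=N=\omega_1$.
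\end{proof}

\subsection{Proof of the equivalence}

Proposition~\ref{pro:equiv} rests on two properties of $U_i$. The first is the argument of \citet{ds}, applied to $\Delta(S_i)$.

\begin{lemma}\label{lem:dominator}
If $Y\neq\emptyset$ and $\sigma_i\notin U_i(Y)$, then some member of $U_i(Y)$ beats $\sigma_i$ on $Y$.
\end{lemma}

\begin{proof}
Let $\rho_i$ beat $\sigma_i$ on $Y$, and fix $y_0\in Y$. The set of $\rho'_i$ with $u_i(\rho'_i,y)\ge u_i(\rho_i,y)$ for all $y\in Y$ is non-empty and compact. Let $\rho_i^*$ maximize the upper semicontinuous function $u_i(\cdot,y_0)$ on this set. Then $\rho_i^*$ beats $\sigma_i$ on $Y$. A strategy that beat $\rho_i^*$ on $Y$ would lie in the same set and earn more against $y_0$. So $\rho_i^*\in U_i(Y)$.
\end{proof}

The second property is the core of the argument.

\begin{lemma}\label{lem:key}
If $Y\subseteq S_{-i}$ is analytic, then $U_i(Y)\subseteq\Delta(U_i^\circ(Y))$.
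\end{lemma}

We derive the proposition first and then prove Lemma~\ref{lem:key}.

\begin{proof}[Proof of Proposition~\ref{pro:equiv}]
\emph{Part~\ref{p:conc}.} By Lemma~\ref{lem:omega1} and the continuity of $s_j\mapsto\delta_{s_j}$, the sets $\auxS_j^\alpha$ and $\auxS_{-i}^\alpha$ are analytic. So Lemma~\ref{lem:key} gives the claim at every successor ordinal. It is trivial at $0$, and it passes to countable limit ordinals by countable additivity. For $\alpha\ge\omega_1$, the claim at $\alpha$ is the same as the claim at $\alpha+1$, by Lemma~\ref{lem:omega1}.

\medskip
\noindent\emph{Parts~\ref{p:mixed} and~\ref{p:pure}.} We use induction on $\alpha$, for all players at once. The initial and limit steps are immediate. Suppose both parts hold at $\alpha$, and put $Y=S_{-i}^\alpha$. Then $U_i(Y)=\aux_i^{\alpha+1}\subseteq\Sigma_i^\alpha$. Using part~\ref{p:conc}, we also have
\begin{equation}\label{eq:sandwich}
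\{\delta_{s_j}:s_j\in S_j^\alpha\}\subseteq\Sigma_j^\alpha\subseteq\Delta(S_j^\alpha)\qquad\text{for every }j.
\end{equation}

We make two observations. First, $\rho_i$ beats $\sigma_i$ on $Y$ if and only if $u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i})$ for all $\sigma_{-i}\in\Sigma_{-i}^\alpha$. The ``if'' direction follows from the first inclusion in \eqref{eq:sandwich}. For the other direction, the second inclusion shows that the product measure of any $\sigma_{-i}\in\Sigma_{-i}^\alpha$ is carried by a Borel subset of $Y$. The payoff difference is strictly positive there, so its integral is strictly positive.

Second, every $\sigma_i\in\Sigma_i^\alpha\setminus U_i(Y)$ is beaten on $Y$ by a member of $\Sigma_i^\alpha$. If $Y\ne\emptyset$, this follows from Lemma~\ref{lem:dominator}. If $Y=\emptyset$, then $\sigma_i$ itself will do.

Together, the observations show that $\sigma_i\in\Sigma_i^\alpha$ is dominated given $\Sigma_i^\alpha\times\Sigma_{-i}^\alpha$ if and only if $\sigma_i\notin U_i(Y)$. So $\Sigma_i^{\alpha+1}=\aux_i^{\alpha+1}$. Similarly, the second observation and \eqref{eq:sandwich} show that $s_i\in S_i^\alpha$ is dominated given $S_i^\alpha\times S_{-i}^\alpha$ if and only if $\delta_{s_i}\notin U_i(Y)$. So $S_i^{\alpha+1}=\auxS_i^{\alpha+1}$.
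\end{proof}

To prove Lemma~\ref{lem:key}, we consider measurable rules that replace each pure strategy with a weakly better mixed strategy. We pick a rule that leaves as few ties as possible, by an exhaustion argument in the style of \citet{hs}. We then show that this rule leaves no ties at all at almost every dominated strategy. The technical Lemmas~\ref{lem:topology}--\ref{lem:analytic} are in the Appendix.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\sigma\in U_i(Y)$, so that $Y\ne\emptyset$. The set $U_i^\circ(Y)$ is analytic by Lemma~\ref{lem:analytic}, and we must show that it has $\sigma$-probability one. By Lemma~\ref{lem:topology}, there are a Polish space $Z$ and a continuous $\pi:Z\to S_{-i}$ with range $Y$ such that $z\mapsto u_i(\rho,\pi(z))$ is upper semicontinuous for every $\rho\in\Delta(S_i)$. Fix a countable base $\V$ of $Z$, and write
\[
g(s,\rho,z)=u_i(\rho,\pi(z))-u_i(s,\pi(z)).
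\]

\medskip
\noindent\emph{Step 1: A rule with fewest ties.} Let $\F$ be the set of Borel maps $f:S_i\to\Delta(S_i)$ with $g(s,f(s),z)\ge0$ for all $s$ and $z$. It contains $s\mapsto\delta_s$. For $f\in\F$ and $V\in\V$, define
\[
T_f(s)=\{z\in Z:g(s,f(s),z)=0\},\qquad A_V(f)=\{s\in S_i:T_f(s)\cap V\ne\emptyset\}.
\]
The set $A_V(f)$ is the projection of a Borel set, so it is analytic.

If $f_1,f_2,\ldots\in\F$, then $f=\sum_k2^{-k}f_k$ belongs to $\F$, and $T_f(s)=\bigcap_kT_{f_k}(s)$. Hence $A_V(f)\subseteq A_V(f_k)$ for all $k$ and $V$. Choose the $f_k$ so that they include, for each $V\in\V$, a sequence along which $\sigma(A_V(\cdot))$ approaches its infimum over $\F$. The resulting $f$ satisfies
\begin{equation}\label{eq:minimal}
\sigma(A_V(f))\le\sigma(A_V(f'))\qquad\text{for all }f'\in\F\text{ and }V\in\V.
\end{equation}

\medskip
\noindent\emph{Step 2: Local improvements are almost never possible.} For $V\in\V$ and $n\ge1$, let
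\begin{align*}
\Phi_{V,n}(s)&=\{\rho\in\Delta(S_i):g(s,\rho,z)\ge\tfrac1n\one[z\in V\cap T_f(s)]\text{ for all }z\in Z\},\\
E_{V,n}&=\{s\in A_V(f):\Phi_{V,n}(s)\ne\emptyset\}.
\end{align*}
We claim that $\sigma(E_{V,n})=0$.

By Lemma~\ref{lem:feasible}, $\Phi_{V,n}$ has compact values, and $\{s:\Phi_{V,n}(s)\cap C\ne\emptyset\}$ is $\sigma$-measurable for every closed $C$. The same follows for every open $C$, since it is a countable union of closed sets. So $E_{V,n}$ is $\sigma$-measurable, and the Kuratowski--Ryll-Nardzewski theorem gives a $\sigma$-measurable selection $\psi$ of $\Phi_{V,n}$ on $E_{V,n}$. There is a Borel set $B\subseteq E_{V,n}$, with $\sigma(B)=\sigma(E_{V,n})$, on which $\psi$ is Borel.

Define $f'=\frac12f+\frac12\psi$ on $B$ and $f'=f$ elsewhere. Then $f'\in\F$, and $T_{f'}(s)\subseteq T_f(s)$ for every $s$. For $s\in B$, the strategy $\psi(s)$ is strictly better than $s$ on $V\cap T_f(s)$, so $T_{f'}(s)\cap V=\emptyset$. Thus $A_V(f')\subseteq A_V(f)\setminus B$. Since $B\subseteq A_V(f)$, inequality \eqref{eq:minimal} forces $\sigma(B)=0$.

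\medskip
\noindent\emph{Step 3: Averaging.} Suppose that $s\notin U_i^\circ(Y)$ and $T_f(s)\ne\emptyset$. Some $\rho$ has $g(s,\rho,z)>0$ for all $z\in Z$. By Lemma~\ref{lem:baire}, there are $n\ge1$ and a set $V\in\V$ that meets $T_f(s)$ such that $g(s,\rho,\cdot)\ge1/n$ on $V\cap T_f(s)$. So $s\in E_{V,n}$. There are countably many pairs $(V,n)$, so Step 2 shows that $T_f(s)=\emptyset$ for $\sigma$-almost every $s\notin U_i^\circ(Y)$.

Define $\nu\in\Delta(S_i)$ by $\nu(\cdot)=\int f(s)(\cdot)\,d\sigma(s)$. For each $z\in Z$,
\[
u_i(\nu,\pi(z))-u_i(\sigma,\pi(z))=\int g(s,f(s),z)\,d\sigma(s).
\]
The integrand is non-negative everywhere, and it is strictly positive at almost every $s\notin U_i^\circ(Y)$. If $\sigma(U_i^\circ(Y))<1$, then $\nu$ beats $\sigma$ on $Y$. This contradicts $\sigma\in U_i(Y)$.
\end{proof}

\section{\label{sec:failure}Dropping the hypotheses}

One might hope that a weaker bound holds without compactness or upper semicontinuity. In fact, either procedure can then outlast the other by any countable number of rounds.

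\begin{theorem}\label{thm:failure}
Let $\mu\ge2$ and $\nu\ge1$ be countable ordinals. There is a symmetric two-player game, with a countable strategy set and bounded payoffs, in which $M=\mu$ and $N=\nu$. Under one Polish topology on the strategy set, the payoffs are continuous. Under another, the game is compact, and each payoff is lower semicontinuous in the player's own strategy and continuous in it at all points but one.
\end{theorem}

The idea is to give the pure procedure a dominator that the mixed procedure discards in the first round and cannot replace.

\begin{proof}
The strategy set is the disjoint union of a point $o$ and the sets
\[
R=\{r\in\mathbb{Q}:\tfrac12<|r|\le1\},\qquad P=\{p_\alpha:1\le\alpha<\mu\},\qquad Q=\{q_\alpha:1\le\alpha<\nu\}.
\]
Let $c(b)$ be the sign of $b$ if $b\in R$, and let $c(b)=0$ otherwise. Against the opponent's strategy $b$, the payoffs are $u(o,b)=-4$, $u(r,b)=2rc(b)-r^2$, and
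\[
u(p_\alpha,b)=\begin{cases}0&\text{if }b=o,\\ 0&\text{if }b=p_\beta,\ \beta<\alpha,\\-\frac12&\text{otherwise,}\end{cases}
\qquad
u(q_\alpha,b)=\begin{cases}0&\text{if }b=o,\\-\frac12&\text{if }b=q_\beta,\ \beta<\alpha,\\-1&\text{otherwise.}\end{cases}
\]
The first topology is the discrete one. The second is the one-point compactification of the discrete set $R\cup P\cup Q$, with $o$ as the added point. It has the stated properties because $o$ always earns the lowest payoff. Every subset is Borel in both topologies, so the choice does not affect the procedures.

Against the belief on $\{-1,1\}\subseteq R$ with mean $r\in R$, the strategy $r$ earns $r^2>0$ and is a best response. By induction, neither procedure ever deletes a pure strategy in $R$.

\medskip
\noindent\emph{The pure procedure.} Round one deletes only $o$, since every strategy in $P\cup Q$ is a best response to $o$. The equal mixture of $\frac35$ and $-\frac35$ always earns $-\frac9{25}>-\frac12$. So round two deletes all of $Q$. For $1\le\alpha<\mu$, the same mixture dominates $p_\alpha$ at round $\alpha+1$, while each $p_\beta$ with $\beta>\alpha$ survives that round as a best response to $p_\alpha$. Thus $S_i^\alpha=R\cup\{p_\beta:\alpha\le\beta<\mu\}$ for $2\le\alpha\le\mu$, and $M=\mu$.

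\medskip
\noindent\emph{The first round of the mixed procedure.} Let $D=\{\delta_r:r\in R\}$. We show that every $\sigma\notin D$ with $\sigma(R)>0$ is dominated.

Suppose first that $\sigma$ uses at least two points of $R$. Let $m$ and $v$ be the mean and second moment of $\sigma$ conditional on $R$. Then $v>\max\{m^2,\frac14\}$, so there is a rational $r$ with $\max\{|m|,\frac12\}<r<\sqrt v$. Replace the conditional distribution by the mixture of $r$ and $-r$ with mean $m$. This gains $\sigma(R)(v-r^2)>0$ against every $b$.

Otherwise, $\sigma$ gives probability $\lambda>0$ to some $r\in R$ and positive probability to some $a\notin R$. Choose $\varepsilon\in(0,\sigma(a)]$ so that $r'=\lambda r/(\lambda+\varepsilon)$ belongs to $R$. Move probability $\lambda$ from $r$ and probability $\varepsilon$ from $a$ to $r'$. Since $u(a,\cdot)\le0$, the gain against every $b$ is at least
\[
\lambda r^2-(\lambda+\varepsilon)(r')^2=\frac{\lambda\varepsilon r^2}{\lambda+\varepsilon}>0.
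\]

Any strategy that uses $o$ is also dominated, and every member of $\Delta(P\cup Q)$ is a best response to $o$. Hence $\Sigma_i^1=D\cup\Delta(P\cup Q)$.

\medskip
\noindent\emph{Later rounds of the mixed procedure.} Put $Q_\alpha=\{q_\beta:\alpha\le\beta<\nu\}$. We claim that
\[
\Sigma_i^\alpha=D\cup\Delta(P\cup Q_\alpha)\qquad\text{for }1\le\alpha\le\nu.
\]
No $\delta_r$ ever dominates a member of $\Delta(P\cup Q)$, because $u(r,-r)<-1$. Suppose the claim holds at $\alpha<\nu$. Against every surviving strategy, $q_\alpha$ earns $-1$ and $p_1$ earns $-\frac12$. So a strategy that uses $q_\alpha$ is dominated by the surviving strategy that moves this probability to $p_1$. Against $q_\alpha$, each member of $\Delta(P\cup Q_{\alpha+1})$ earns $-\frac12$, and no member of $\Delta(P\cup Q)$ earns more. This proves the claim at $\alpha+1$. The limit steps follow from countable additivity.

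Finally, $\Sigma_i^\nu=D\cup\Delta(P)$, and all members of $\Delta(P)$ earn the same payoff against $1\in R$. So nothing more is deleted, and $N=\nu$.
\end{proof}

\newpage
\appendix

\section{Appendix}

We use the following classical facts. All spaces are Polish, and the references are to \citet{kechris}.
\begin{enumerate}
\item[(F1)] If $K$ is compact and $B\subseteq X\times K$ is Borel with compact sections $B_x$, then the projection of $B$ to $X$ is Borel (Theorem 18.18).
\item[(F2)] Given countably many Borel subsets of $Z$, there is a finer Polish topology on $Z$ in which they are all open (Section 13.A).
\item[(F3)] (Kuratowski--Ryll-Nardzewski.) Let $\Phi$ be a correspondence from a measurable space to a Polish space, with non-empty closed values. If $\{\theta:\Phi(\theta)\cap O\ne\emptyset\}$ is measurable for each open $O$, then $\Phi$ has a measurable selection (Theorem 12.13).
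\item[(F4)] There is an analytic $\mathcal{U}\subseteq2^{\mathbb{N}}\times X$ such that every analytic subset of $X$ is a section $\mathcal{U}_p$ (Theorem 26.1).
\item[(F5)] If $H\subseteq X$ is analytic, there is a map $\varphi:X\to[0,\omega_1]$ such that $H=\varphi^{-1}(\omega_1)$ and $\{(x',x):\varphi(x')\ge\varphi(x)\}$ is analytic. (This is a coanalytic rank on $X\setminus H$, extended by the value $\omega_1$. See Section 34.)
\end{enumerate}

In Lemmas~\ref{lem:topology}--\ref{lem:analytic}, fix a player $i$ and write $K=\Delta(S_i)$ and $u=u_i$. The first lemma turns semicontinuity in a player's own strategy into semicontinuity in a parameter that indexes the opponents' strategies.

\begin{lemma}\label{lem:topology}
Let $Z$ be Polish and let $\pi:Z\to S_{-i}$ be continuous. There is a finer Polish topology on $Z$ in which $z\mapsto u(\rho,\pi(z))$ is upper semicontinuous for every $\rho\in K$.
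\end{lemma}

\begin{proof}
Let $C_1,C_2,\ldots$ be the closures of the members of a countable base of $K$. For each $k$ and each rational $t$, put
\[
B_{k,t}=\{z:u(\rho,\pi(z))<t\text{ for all }\rho\in C_k\}.
\]
Its complement is the projection of $\{(z,\rho)\in Z\times C_k:u(\rho,\pi(z))\ge t\}$, which is Borel with compact sections. By (F1), $B_{k,t}$ is Borel. Use (F2) to make all these sets open.

If $u(\rho,\pi(z))<t$, then upper semicontinuity in $\rho$ gives a $k$ with $\rho\in C_k$ and $z\in B_{k,t}$. Therefore $\{z:u(\rho,\pi(z))<t\}=\bigcup_{k:\rho\in C_k}B_{k,t}$, which is open.
\end{proof}

\begin{lemma}\label{lem:baire}
Let $Z$ be Polish with base $\V$, and let $a,b:Z\to\mathbb{R}$ be upper semicontinuous. Suppose $a>b$ on the closure of a non-empty set $T\subseteq Z$. Then there are $n\ge1$ and $V\in\V$ such that $V\cap T\ne\emptyset$ and $a\ge b+1/n$ on $V\cap T$.
\end{lemma}

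\begin{proof}
The closure $\overline T$ is covered by the sets $\overline T\cap\{a\ge t+1/n\}\cap\{b<t\}$, with $t$ rational and $n\ge1$. Each is the intersection of a closed set and an open set, hence a countable union of closed sets. By the Baire category theorem, one of them contains a non-empty set $V\cap\overline T$ with $V\in\V$. Since $V$ is open, it meets $T$.
\end{proof}

\begin{lemma}\label{lem:feasible}
Let $\Theta$ and $Z\neq\emptyset$ be Polish, let $\pi:Z\to S_{-i}$ be continuous, and let $h:\Theta\times Z\to\mathbb{R}$ be Borel. Define
\[
\Phi(\theta)=\{\rho\in K:u(\rho,\pi(z))\ge h(\theta,z)\text{ for all }z\in Z\}.
\]
Then each $\Phi(\theta)$ is compact, and $\{\theta:\Phi(\theta)\cap C=\emptyset\}$ is analytic for each closed $C\subseteq K$.
\end{lemma}

\begin{proof}
Each inequality defines a closed subset of $K$, so $\Phi(\theta)$ is compact. For $k\ge1$, let $B_k$ be the set of $(\theta,z_1,\ldots,z_k)$ for which no $\rho\in C$ satisfies the inequalities at $z_1,\ldots,z_k$. By (F1), $B_k$ is Borel. Since $C$ is compact, $\Phi(\theta)\cap C$ is empty if and only if $\theta$ lies in the projection of some $B_k$.
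\end{proof}

The definition of $U_i(Y)$ has the form ``for every $\rho$ there is a $y$,'' which does not by itself yield an analytic set. The next proof replaces this condition by the existence of a single sequence. The device is modeled on the Baire category criterion for covering a set by countably many closed sets from a given family. (Compare \citealp{solecki}.)

\begin{lemma}\label{lem:analytic}
If $X$ is Polish and $A\subseteq X\times S_{-i}$ is analytic, then $\{(x,\sigma):\sigma\in U_i(A_x)\}$ is analytic. In particular, $U_i(Y)$ and $U_i^\circ(Y)$ are analytic whenever $Y$ is.
\end{lemma}

\begin{proof}
We may assume $A\ne\emptyset$. Take a Polish space $Z$ and a continuous map $(\chi,\pi):Z\to X\times S_{-i}$ with range $A$. By Lemma~\ref{lem:topology}, we may assume that every $u(\rho,\pi(\cdot))$ is upper semicontinuous. Fix a countable base $\V$ of $Z$. The set $Z_x=\chi^{-1}(x)$ is closed, and $\pi(Z_x)=A_x$. Write
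\[
g(\sigma,\rho,z)=u(\rho,\pi(z))-u(\sigma,\pi(z)),\qquad W(x,\sigma)=\{\rho\in K:g(\sigma,\rho,\cdot)\ge0\text{ on }Z_x\}.
\]
Call a sequence $(z_k)_{k\ge1}$ in $Z_x$ a \emph{certificate} for $(x,\sigma)$ if the following holds for every $n\ge1$ and every $V\in\V$ that contains a term of the sequence:
\begin{equation}\label{eq:certificate}
\text{no }\rho\in W(x,\sigma)\text{ has }g(\sigma,\rho,z_k)\ge1/n\text{ for all }k\text{ with }z_k\in V.
\end{equation}

For fixed $V$ and $n$, the set of $\theta=(x,\sigma,(z_k))\in X\times K\times Z^{\mathbb{N}}$ with all $z_k\in Z_x$ that satisfy \eqref{eq:certificate} is analytic. This follows from Lemma~\ref{lem:feasible} with $C=K$ and
\[
h(\theta,z)=\begin{cases}u(\sigma,\pi(z))+\frac1n\one[z\in V\cap\{z_1,z_2,\ldots\}]&\text{if }\chi(z)=x,\\ \inf u&\text{otherwise.}\end{cases}
\]
The conditions that all $z_k$ lie in $Z_x$, and that no $z_k$ lies in $V$, are Borel. So the set of $\theta$ in which $(z_k)$ is a certificate for $(x,\sigma)$ is analytic, and so is its projection to $X\times K$. It remains to show that $(x,\sigma)$ has a certificate if and only if $\sigma\in U_i(A_x)$.

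Suppose some $\rho$ beats $\sigma$ on $A_x$, and let $(z_k)$ be any sequence in $Z_x$. Then $\rho\in W(x,\sigma)$. Lemma~\ref{lem:baire}, applied to the set of terms of the sequence, gives $V$ and $n$ for which \eqref{eq:certificate} fails. So there is no certificate.

Conversely, suppose $\sigma\in U_i(A_x)$. Call $V\in\V$ \emph{good} if some $\rho_V\in W(x,\sigma)$ has $g(\sigma,\rho_V,\cdot)>0$ on $V\cap Z_x$. Let $\rho^*$ be a countable convex combination, with strictly positive weights, of $\sigma$ and the strategies $\rho_V$ for good $V$. Then $\rho^*\in W(x,\sigma)$, and the set
\[
T=\{z\in Z_x:g(\sigma,\rho^*,z)=0\}
\]
meets no good $V$. It is non-empty, because $\rho^*$ does not beat $\sigma$ on $A_x$. Choose a sequence $(z_k)$ in $T$ so that the points $(z_k,u(\sigma,\pi(z_k)))$ are dense in $\{(z,u(\sigma,\pi(z))):z\in T\}\subseteq Z\times\mathbb{R}$.

We check that this sequence is a certificate. Suppose $V$ contains one of its terms and $\rho\in W(x,\sigma)$ violates \eqref{eq:certificate} for some $n$. Let $z\in V\cap T$. There are terms $z_{k_l}\in V$, not necessarily distinct, with $z_{k_l}\to z$ and $u(\sigma,\pi(z_{k_l}))\to u(\sigma,\pi(z))$. By upper semicontinuity,
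\[
u(\rho,\pi(z))\ge\limsup_l u(\rho,\pi(z_{k_l}))\ge u(\sigma,\pi(z))+1/n.
\]
So $\rho$ is strictly better than $\sigma$ on $V\cap T$, while $\rho^*$ is strictly better on $Z_x\setminus T$. The strategy $\frac12\rho+\frac12\rho^*$ then shows that $V$ is good. This is impossible, since $V$ meets $T$.
\end{proof}

Given Lemma~\ref{lem:analytic}, Lemma~\ref{lem:omega1} follows from the normed induction argument of \citet[7C.8]{mosch}. (See also \citealp[Exercise 35.29]{kechris}. \citealp{zoble} applies the argument to belief-based elimination.) We include the details.

\begin{proof}[Proof of Lemma~\ref{lem:omega1}]
Let $E$ be the disjoint union of the spaces $\Delta(S_i)$. It is Polish. For $\Xi\subseteq E$ with components $\Xi_j$, let $\D(\Xi)\subseteq E$ have $i$-th component
\[
U_i\Big(\prod_{j\ne i}\{s_j:\delta_{s_j}\in\Xi_j\}\Big).
\]
The operator $\D$ is monotone. Let $E^\alpha$ be the disjoint union of the sets $\aux_i^\alpha$. Then $E^0=E$, $E^{\alpha+1}=\D(E^\alpha)$, and limit stages are intersections.

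Let $X$ be Polish and $A\subseteq X\times E$ analytic. The set of $(x,s_{-i})$ with $(x,\delta_{s_j})\in A$ for all $j\ne i$ is analytic. So, by Lemma~\ref{lem:analytic},
\begin{equation}\label{eq:uniform}
\{(x,e):e\in\D(A_x)\}\text{ is analytic.}
\end{equation}
Taking $X$ to be a point, induction shows that $E^\alpha$ is analytic for every countable $\alpha$. It remains to show that $E^{\omega_1}$ is analytic and equals $E^{\omega_1+1}$.

Take $\mathcal{U}$ as in (F4) for $X=2^{\mathbb{N}}\times E$. The set $H=\{(p,e):(p,p,e)\in\mathcal{U}\}$ is analytic. Take $\varphi$ as in (F5) for $H$. By \eqref{eq:uniform}, the set
\[
J=\big\{(p,e):e\in\D(\{e':\varphi(p,e')\ge\varphi(p,e)\})\big\}
\]
is analytic. So $J=\mathcal{U}_p$ for some $p$, and for this $p$ we have $J_p=H_p$. Put $\kappa(e)=\varphi(p,e)$. Then $H_p=\{\kappa=\omega_1\}$, and
\begin{equation}\label{eq:rank}
\kappa(e)=\omega_1\quad\text{if and only if}\quad e\in\D(\{\kappa\ge\kappa(e)\}).
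\end{equation}
By \eqref{eq:rank}, $H_p\subseteq\D(H_p)$. Monotonicity then gives $H_p\subseteq E^\alpha$ for every $\alpha$.

Next, we show by induction that $E^\alpha\subseteq\{\kappa\ge\alpha\}$ for all $\alpha\le\omega_1$. Only the successor step needs an argument. Suppose the inclusion holds at $\alpha<\omega_1$, and let $e\in E^{\alpha+1}$. Then $\kappa(e)\ge\alpha$ and $e\in\D(\{\kappa\ge\alpha\})$. Equality $\kappa(e)=\alpha$ would contradict \eqref{eq:rank}, so $\kappa(e)\ge\alpha+1$.

It follows that $E^{\omega_1}\subseteq H_p\subseteq E^{\omega_1+1}\subseteq E^{\omega_1}$. These sets are therefore equal, and $H_p$ is analytic.
\end{proof}

\end{document}
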